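\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Damage spreading and the artificial phase transition for perfect simulation of the hard core gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated coupling from the past draws exactly from the hard core gas model. It is fast at low intensity and stalls at high intensity. The cause could be the bounds used to detect coalescence, or it could be that the trajectories of the underlying birth death chain do not coalesce. Simulations point to the second explanation. Here it is proved in every dimension $d\ge2$. At high intensity, two stationary copies of the chain that share their randomness stay apart for time $\exp(L^{d-1-o(1)})$ in a cube of side $L$. No way of detecting coalescence can therefore remove the artificial phase transition. On the whole space the copies differ on a set of positive density at all times, and the stationary chain is not a function of the noise that drives it.
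\end{abstract}

\section{Introduction}

In the hard core gas model, the points of a random subset of $S\subseteq\real^d$ must stay at least a distance $R$ apart. This is the simplest repulsive point process, and it is the hard sphere model of statistical physics. Its normalizing constant is unknown, so it is usually studied by simulation. Dominated coupling from the past (dcftp), due to Kendall and M{\o}ller~\cite{km} and built on the idea of Propp and Wilson~\cite{pw}, gives exact draws. It runs a birth death chain from all starting states with the same randomness, and stops when it can certify that the starting state has been forgotten.

The method works well only when the intensity $\lambda$ is small. Huber, McCall, Rozenfeld and Xu~\cite{hmrx} call its breakdown an \emph{artificial phase transition}, and study it through the clan of descendants of a point. In the plane they extend the range of finite clans from $\lambda R^2<1/\pi$ to $\lambda R^2<.4503$, and estimate that clans become infinite near $.625$. A clan, however, only records which points \emph{might} be affected by the starting state. When clans are infinite, the upper and lower processes of~\cite{km} may still meet. When those fail, finer bookkeeping such as the patch algorithm of Chanal and Krauth~\cite{ck} may still succeed. A negative result for any one of these devices leaves the basic question open: could a better device remove the transition?

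Bernard, Chanal and Krauth~\cite{bck} gave numerical evidence that it could not. For disks covering more than about $29\%$ of the plane, they saw the trajectories themselves fail to meet, a phenomenon known as \emph{damage spreading} (see also~\cite{hk}). We know of no proof that this happens for hard disks at any intensity. It cannot at present be deduced from equilibrium behavior. There is no thermodynamic phase transition at low intensity, with the best published range in~\cite{gjmpps}. Whether there is one at high intensity is a long-standing open problem in Euclidean space, though it has been settled in the hyperbolic plane~\cite{bmp}. The closest rigorous results for dense Euclidean disks are the percolation theorems of Aristoff~\cite{aristoff} and Magazinov~\cite{magazinov}.

In this work we prove that damage spreads at all sufficiently large intensities, in every dimension $d\ge2$. Even an ideal algorithm that follows every starting state exactly then needs stretched exponential time. The proof uses no information about the structure of dense packings.

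Section~\ref{SEC:setup} describes the model and the chain, and Section~\ref{SEC:cftp} describes coupling from the past. Section~\ref{SEC:result} states the new results. Sections~\ref{SEC:gaps} to~\ref{SEC:spread} show that damage passes from a block of space to its neighbors, and Section~\ref{SEC:scales} completes the proofs. We end with what remains open.

\section{Setting up the model and its birth death chain}
\label{SEC:setup}

Rescale space so that $R=1$; thus $\lambda$ stands for $\lambda R^d$. Write $B(x,r)$ for an open ball, $|A|$ for volume and $\#A$ for cardinality. For a cube $\Lambda$, let $r\Lambda$ be the concentric cube with $r$ times the side.

A \emph{configuration} is a set of points at mutual distances at least 1. A location is \emph{free} for a configuration if it is at distance at least 1 from all of its points. On a bounded set $S$, the model is a Poisson process of intensity $\lambda$ conditioned to be a configuration. It has the \emph{Gibbs property}: given the points outside a bounded $A\subseteq S$, those inside form a Poisson process conditioned on the union being a configuration. On $S=\real^d$, a draw from the model means a draw from any law with this property. A standard consequence is
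\begin{equation}\label{EQ:gnz}
\mean\,\#(X\cap A)=\lambda\,\mean\,|\{x\in A: x\text{ is free for }X\}|.
\end{equation}

The birth death chain~\cite{preston} is driven by the following \emph{noise}. Proposals arrive in $S$ as a Poisson process of rate $\lambda$ per unit volume and time. Each carries an independent exponential lifetime of mean 1. A proposal at a free location is \emph{born}, and it \emph{dies} when its lifetime ends. Other proposals are refused. Points of the initial state get independent lifetimes of the same kind.

The chain is reversible for the model. This remains true if it runs only inside a cube $Q$, with the points outside frozen. On $\real^d$ the chain is well defined, because over a finite time the fate of a proposal depends on finitely many others~\cite{ffg,gk}. Letting $Q$ grow shows that it preserves every law with the Gibbs property.

\section{Dominated coupling from the past}
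\label{SEC:cftp}

Extend the noise to all times $t\in\real$. The \emph{dominating process} $D_t$ consists of the proposals that have arrived by time $t$ and whose lifetimes have not ended. For bounded $S$, let
\[
\tau=\inf\{t:\text{all configurations contained in $D_{-t}$ lead to the same state at time }0\}.
\]
That common state is the output of dcftp. Clans, upper and lower processes, and patches are all ways to certify that $\tau\le t$. So each of them must generate the noise at least back to time $-\tau$.

For $S=[0,L]^d$ and $\lambda|B(0,1)|<1$, comparison of clans with a branching process gives $\tau=O(\log L)$ with high probability. On $\real^d$, the same condition lets one construct the stationary chain as a function of the past of $D$~\cite{ffg,gk}.

\section{Bounding the coalescence time from below}
\label{SEC:result}

Both of these conclusions fail when $\lambda$ is large.

\begin{theorem}\label{THM}
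For each $d\ge2$ there is a $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$. Let $X$ and $X'$ be birth death chains driven by the same proposals and started at independent draws from the model.
\begin{enumerate}
\item[(a)] If $S=[0,L]^d$ and $0<\alpha<d-1$, then for all large $L$,
\[
\prob\big(X_t=X_t'\text{ for some }t\le\exp(L^\alpha)\big)\le\exp(-L^\alpha).
\]
\item[(b)] If $S=\real^d$, there is an $\ell=\ell(\lambda,d)$ such that for every cube $\Lambda^*$ of side $\ell$ and every $t\ge0$,
\[
\prob(X_t\cap\Lambda^*\ne X_t'\cap\Lambda^*)\ge1/2.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{COR:time}
For $\lambda\ge\lambda_0$, $0<\alpha<d-1$ and $S=[0,L]^d$ with $L$ large,
$\prob(\tau<\exp(L^\alpha))\le2\exp(-L^\alpha)$.
\end{corollary}

\begin{corollary}\label{COR:factor}
For $\lambda\ge\lambda_0$ and $S=\real^d$, there is no measurable rule $\Phi$ such that $X_t=\Phi((D_{t+s})_{s\le0})$ is a subset of $D_t$, obeys the birth and death rules, and has the Gibbs property.
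\end{corollary}

The idea is that at high intensity a death is almost always followed at once by a single birth nearby. The chain then looks like a fixed set of moving particles. A particle that belongs to only one copy keeps that status when it moves, and it can pass the status to a neighbor. (That conservation protects damage was observed, at the level of effective field theory, for spin exchange dynamics~\cite{vojta}.)

Three things could go wrong. Particles could be wedged too tightly to affect their neighbors. They could drift faster than the damage advances. Finally, bad regions could persist or travel, since nothing is known about the mixing of the chain in time. Lemmas~\ref{LEM:gaps}, \ref{LEM:typical} and~\ref{LEM:renorm} deal with these in turn.

Throughout, $\lambda$ is large, and $c,C$ are positive constants that do not depend on $\lambda$ or on any boundary condition. We use one combinatorial fact, the isoperimetric inequality for grids~\cite{bl}. If $\{1,\dots,n\}^d$ is split into two sets $U$ and $U^c$, the number of grid edges between them is at least
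\begin{equation}\label{EQ:iso}
c_d\min(\#U,\#U^c)^{(d-1)/d}.
\end{equation}

\section{Ruling out small gaps}
\label{SEC:gaps}

Call a point of a configuration \emph{$\delta$-tight} if another point lies at distance less than $1+\delta$ from it. Our first lemma shows that tight points are rare under every boundary condition. As in~\cite{aristoff,magazinov}, the proof compares a configuration with a modified one.

\begin{lemma}\label{LEM:gaps}
Fix $0<a\le1$, $m\ge1$ and $r_0>0$. There are constants $r_1\ge r_0+2$ and $C$ with the following property. Given any configuration outside a ball $B(x,r_1)\subseteq S$, the probability that $B(x,r_0)$ contains at least $m$ points that are $\lambda^{-a}$-tight is at most $C\lambda^{-am/(16d)}$.
\end{lemma}

\begin{proof}
Take $x=0$. Let $w\ge r_0$ be a large constant and $r_1=(2d+2)w$. For $0\le l\le2d$, put $\delta_l=\lambda^{-a+al/(4d)}$, and let $n_l$ count the $\delta_l$-tight points in $B(0,(l+1)w)$. On the event in question,
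\[
m\le n_0\le\dots\le n_{2d}\le C_dw^d,
\]
with $C_d\ge1$ depending only on $d$. Hence $n_{l+1}\le C_dw^{1/2}n_l$ for some $l<2d$. Between radii $(l+1)w+2$ and $(l+2)w$ there are at least $w/5$ disjoint shells of the form $\{r\le|y|<r+4\}$. In one of them the number $j$ of $\delta_{l+1}$-tight points is at most $5C_dw^{-1/2}n_l$. Fix $w$ so large that this gives $j\le an_l/(16d)$.

Call these $j$ points \emph{discarded}. Call the $\delta_{l+1}$-tight points in $B(0,r)$ \emph{mobile}, and let $k$ be their number. There are boundedly many possible values of $l$, $r$, $j$, $k$ and $n=n_l$. Fix one choice, and let $F$ be the corresponding event.

Let $\sigma=\delta_{l+1}/(4r_1)$. Delete the discarded points, and replace each mobile point $y$ by any point within $\sigma/3$ of $(1+\sigma)y$. The result is a configuration. Indeed, two moved points are at distance at least $1+\sigma/3$. Also, no point moves more than $\delta_{l+1}/2$, and every unmoved point was at distance at least $1+\delta_{l+1}$ from every mobile one.

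Let $\nu$ be the measure on finite subsets of $B(0,r_1)$ that equals $\lambda^i/i!$ times Lebesgue measure on sets of size $i$. Let $Z$ be the $\nu$-measure of the sets that form a configuration with the boundary points, so that $\prob(F)=\nu(F)/Z$. For a set $\omega$, let $Y_\omega\subseteq(\real^d)^k$ consist of the lists of mobile points that occur in $F$ when the points that are neither mobile nor discarded form $\omega$. Let $Y'_\omega$ consist of all lists of $k$ points of the ball that can be added to $\omega$ and the boundary points to give a configuration. A configuration in the ball has boundedly many subsets, so
\[
\nu(F)\le(C\lambda)^j\int\frac{\lambda^k}{k!}|Y_\omega|\,\nu(d\omega),
\qquad
\int\frac{\lambda^k}{k!}|Y'_\omega|\,\nu(d\omega)\le CZ.
\]

Partition $\real^d$ into cubes of diameter $\sigma/4$, and let $P$ be a product of $k$ of them that meets $Y_\omega$. By the modification above, $(1+\sigma)\cdot P\subseteq Y'_\omega$, where the dilation is about the origin. Each of the $n$ points counted by $n_l$ is mobile, and so is any point that makes it $\delta_l$-tight. Thus every list in $Y_\omega$ carries a forest with at least $n/2$ edges, each of length in $[1,1+\delta_l)$. There are boundedly many forests, and integrating from the leaves gives $|Y_\omega\cap P|\le C(\delta_l/\sigma)^{n/2}|P|$. Summing over $P$ yields $|Y_\omega|\le C\lambda^{-an/(8d)}|Y'_\omega|$. Therefore
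\[
\prob(F)\le C\lambda^{j-an/(8d)}\le C\lambda^{-an/(16d)}\le C\lambda^{-am/(16d)}.\qedhere
\]
\end{proof}

\section{Following the points near one block}
\label{SEC:local}

We now fix the scales. Let $m=32d(4d+1)$ and $b=5d+dm+1$. For a small $a>0$ and an integer $A\ge4$, set
\begin{gather*}
g=\lambda^{-a},\qquad K=\lceil\lambda^{2a}\rceil,\qquad M=4K^A,\qquad T=K^bM,\qquad V=(KT)^d,\\
\kappa=2^{-d-3}K^{-d},\qquad h=1/\lceil\sqrt\lambda\,\rceil,\qquad J=3K^{b+1},\qquad p_0=J^{-8d^2}/9.
\end{gather*}
First fix $A$ so large, and then $a$ so small, that as $\lambda\to\infty$,
\begin{equation}\label{EQ:scales}
K^{2d+b(d+1)}/M=o(p_0),\qquad V^2T\lambda^{-1/(64d^2)}=o(p_0).
\end{equation}
This is possible because $M$, $T$, $V$ and $1/p_0$ are constant multiples of powers of $K$ whose exponents do not involve $a$. All these choices depend only on $d$.

Partition space into nested cubes: \emph{cells} of side $K$, \emph{tiles} of side $K^4$, and \emph{blocks} $\Lambda_i=Mi+[0,M)^d$ for $i\in\ints^d$. Fix a block $\Lambda$. Let $Q$ be the concentric cube of side $KT$, and suppose $2Q\subseteq S$. The \emph{local chain} $(\xi_t)_{0\le t\le T}$ uses only the noise in $Q$, with the points outside $Q$ frozen.

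Cut $[0,T]$ into \emph{steps} of length $h$. A step is \emph{regular} for $\xi$ if either nothing happens, or there is exactly one death followed by exactly one birth, at distance at most 2 from the dead point. In that case the new point inherits the identity of the old one. While the steps are regular, each point of $\xi_0\cap Q$ thus starts a \emph{lineage}. A lineage \emph{strays} if it ever gets farther than $M/8$ from its starting place. Finally, a point $y$ is \emph{loose} if $B(y,2m+5)$ contains fewer than $m$ points that are $g$-tight.

Call the path of $\xi$ \emph{typical} if the following all hold.
\begin{enumerate}
\item[(T1)] Every step is regular.
\item[(T2)] There is no sequence of $\lfloor KT/7\rfloor$ deaths at increasing times, each within distance 6 of the one before.
\item[(T3)] Fewer than $\kappa M^d/2$ lineages stray.
\item[(T4)] At every integer time, and for every tile $\Theta\subseteq3\Lambda$, at most $K$ points in $4\Theta$ are not loose.
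\item[(T5)] $\xi_0$ has at least $\kappa M^d$ points in $\Lambda$.
\end{enumerate}

\begin{lemma}\label{LEM:typical}
Let $\xi_0$ be drawn from the model given any configuration outside $2Q$. Then $\xi$ is typical with probability at least $1-p_0$.
\end{lemma}

\begin{proof}
The local chain is stationary and reversible, so Lemma~\ref{LEM:gaps} applies to $\xi_t$ near $Q$ for every $t$. We show that each condition fails with probability $o(p_0)$.

\emph{(T1).} An irregular step contains two deaths, or a death that is not followed within the step by a birth within distance 2, or the time reversal of one of these events. By reversibility it is enough to bound the first two.

Deaths occur at rate at most $CV$, so two deaths have probability at most $CV^2h^2$. Put $\delta=\lambda^{-1/(4d)}$. By Lemma~\ref{LEM:gaps}, the expected number of deaths of $\delta$-tight points in a step is at most $CVh\lambda^{-1/(64d^2)}$. If a point $y$ that is not $\delta$-tight dies, then $B(y,\delta)\cap Q$ stays free until there is a birth within distance 2 of $y$. Proposals land in this set at rate at least $c\lambda^{3/4}$. So the expected number of such deaths with no nearby birth in the rest of the step is at most
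\[
CV\int_0^h\exp(-c\lambda^{3/4}(h-s))\,ds\le CV\lambda^{-3/4}.
\]
Summing over the $T/h$ steps gives $CV^2T\lambda^{-1/(64d^2)}=o(p_0)$.

\emph{(T2).} Deaths in a ball of radius 6 occur at rate at most $C$. With $n=\lfloor KT/7\rfloor$, the expected number of sequences is at most $V(CT)^n/n!\le V(C/K)^n$.

\emph{(T3).} We use the forward and backward martingales of Lyons and Zheng~\cite{lz}, in the discrete form of~\cite{npss}. Define a Markov chain $(Z_i)$ on pairs $(\xi,y)$ with $y\in\xi\cap Q$ as follows. Run the local chain for one step. If the step is regular, move to the new configuration and the new position of the lineage of $y$. Otherwise stay at $(\xi,y)$. The reversal of a regular step is regular and reverses the lineages. Hence $(Z_i)$ is reversible for the finite measure that draws $\xi$ from its stationary law and sums over $y$. Let $\mean^*$ be integration for the chain started from this measure.

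Let $f(\xi,y)$ be a coordinate of $y$, and let $\varphi(z)$ be the mean change of $f$ in one move from $z$. Then
\[
u_i=f(Z_{i+1})-f(Z_i)-\varphi(Z_i)\quad\text{and}\quad
v_i=f(Z_i)-f(Z_{i+1})-\varphi(Z_{i+1})
\]
are martingale differences in forward and backward time respectively, and
\[
2(f(Z_k)-f(Z_0))=\sum_{i<k}(u_i-v_i)+\varphi(Z_0)-\varphi(Z_k).
\]
Doob's inequality and the bound $\max_k\varphi(Z_k)^2\le\sum_k\varphi(Z_k)^2$ give
\[
\mean^*\max_{k\le T/h}(f(Z_k)-f(Z_0))^2\le C\frac Th\,\mean^*(f(Z_1)-f(Z_0))^2\le CVT.
\]
For the last inequality, a move requires a death, and it displaces one lineage by at most 2. On (T1) this chain follows the true lineages, so the expected number of strays on (T1) is at most $CVT/M^2$. By Markov's inequality, (T1) holds and (T3) fails with probability at most $CVT/(\kappa M^{d+2})\le CK^{2d+b(d+1)}/M=o(p_0)$.

\emph{(T4).} Apply Lemma~\ref{LEM:gaps} with $r_0=2m+5+d$. By the choice of $m$, its bound is at most $CK^{-4d-1}$. Suppose more than $K$ points of $4\Theta$ are not loose. Rounding them to $\ints^d$ gives $n=\lfloor cK\rfloor$ lattice points at mutual distances above $2r_1$, at each of which the event of Lemma~\ref{LEM:gaps} occurs. There are at most $(CK^{4d})^n$ choices for these, so by the Gibbs property the probability is at most $(C/K)^n$. Sum over tiles and times.

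\emph{(T5).} If this fails, at least half of $\Lambda$ is free. By~\eqref{EQ:gnz}, that has probability at most $C/\lambda$.
\end{proof}

The next lemma shows that the local chain is a faithful substitute for the true one.

\begin{lemma}\label{LEM:faithful}
Let the chain $X$ and the local chain $\xi$ have the same initial state and the same noise in $Q$. If $\xi$ is typical, then $X_t$ and $\xi_t$ agree in $3\Lambda$ for all $t\le T$.
\end{lemma}

\begin{proof}
A point of $Q$ that belongs to only one of the two chains was born in that chain and refused by the other. It was refused because of a point at distance less than 1 that belonged only to the other chain. That point is either outside $Q$ or an earlier discrepancy of the same kind. So a discrepancy in $3\Lambda$ is joined to the outside of $Q$ by a sequence of births that alternate between the chains, with jumps shorter than 1.

The births of $\xi$ in this sequence number at least $KT/7$, and consecutive ones are within distance 2. By (T1) they lie in distinct steps, and each is within distance 2 of the death in its step. These deaths contradict (T2).
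\end{proof}

\section{Spreading the damage}
\label{SEC:spread}

Now let $\xi$ and $\xi'$ be two local chains driven by the same noise. A point or lineage of $\xi$ is \emph{common} if it currently lies in $\xi'$, and \emph{damaged} otherwise. A step is \emph{clean} if it is regular for both chains and at most one point of $\xi\cup\xi'$ dies in it.

A damaged lineage stays damaged through a clean step. Indeed, if its point dies then $\xi'$ has no death, hence no birth, so the new point of $\xi$ is not in $\xi'$. If its point does not die, it cannot be born into $\xi'$, because proposals have new locations.

To create more damage we touch the damaged set with a large ball, as in the maximum principle. Call a damaged point $y$ \emph{exposed} if there is a $z$ with $|z-y|\ge K/2$ such that $B(z,|z-y|)$ contains no damaged point. Let $\rho=2m+10$. For $y\in\xi_t$ with $t$ an integer, say that $y$ \emph{succeeds} if one of the following occurs:
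\begin{itemize}
\item some step in $[t,t+1]$ is not clean;
\item all these steps are clean, and some lineage that is common and in $B(y,\rho)$ at time $t$ is damaged at time $t+1$.
\end{itemize}
The first alternative lets us state the next lemma for arbitrary pairs of configurations.

\begin{lemma}\label{LEM:convert}
If $y\in4\Lambda$ is loose and exposed at time $t$, then given the history up to time $t$ it succeeds with probability at least $K^{-dm}$.
\end{lemma}

\begin{proof}
For a point $p$ of $\xi$ and a set $U\subseteq B(y,\rho)$, to \emph{send $p$ to $U$} means that the following happens within time $1/(m+1)$. The next point of $\xi\cup\xi'$ to die in $B(y,\rho)$ is $p$, and the next death or proposal in that ball is a proposal in $U$. Deaths in the ball have bounded rate, and proposals are uniform. So if $|U|\ge cg^d$, this has conditional probability at least $cg^d$.

We prescribe at most $m+1$ such events in a row, each chosen in view of the current state, and show that together they force success. This is enough, since $cg^{d(m+1)}\ge K^{-dm}$. We may assume that all steps are clean, since otherwise $y$ succeeds. Then every birth in $B(y,\rho-2)$ during the sequence is the one birth, for its chain, that answers a prescribed death. We stop as soon as a prescribed move damages a common lineage.

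\emph{Opening the gaps.} Since $y$ is loose, there is an $r\in\{5,7,\dots,2m+3\}$ such that the shell $\{r\le|p-y|<r+2\}$ contains no $g$-tight point. Let $p_1,\dots,p_k$, with $k<m$, be the $g$-tight points of $B(y,r)$ other than $y$, listed from farthest to nearest. Put $\sigma=g/(4r)$ and $\eta=\sigma/4$. In order, send $p_i$ to
\[
U_i=B\big(y+(1+\sigma)(p_i-y),\ \eta/25\big).
\]
We check that each point of $U_i$ is then at distance at least $1+\eta$ from every other point $p$ of $\xi$, so that the proposal is born in $\xi$.
\begin{itemize}
\item If $p$ was not $g$-tight, or lies outside $B(y,r+2)$, this holds because $p_i$ moves by at most $g/2$.
\item If $p\in U_j$ with $j<i$, the distance is at least $1+\sigma-2\eta/25$.
\item If $p=y$ or $p=p_j$ with $j>i$, then $|p-y|\le|p_i-y|$, so $2(p_i-p)\cdot(p_i-y)\ge|p_i-p|^2$. Hence the center of $U_i$ is at distance at least $\sqrt{1+\sigma}\ge1+\sigma/3$ from $p$.
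\end{itemize}
After these moves, every point of $\xi$ in $B(y,4)$ is at distance at least $1+\eta$ from all the others.

\emph{Finding a common neighbor.} Let $e=(z-y)/|z-y|$, where $z$ shows that $y$ was exposed. Let $s\ge0$ be the least value for which $y+se$ is at distance $1+\eta/8$ from a point $q\ne y$ of $\xi$. If there is no such $s\le2$, then $B(y+2e,\eta/8)$ is free. We then prescribe that the next death or proposal in $B(y,\rho)$ be a proposal there, which makes a step irregular.

So suppose $s\le2$. Then $|q-y|<3.2$ and $s\ge7\eta/8$. The distance from $y+se$ to $q$ is nonincreasing at $s$, so $(q-y)\cdot e\ge s$. The position $q_0$ of this lineage at time $t$ therefore satisfies $|q_0-y|\le4$ and $(q_0-y)\cdot e\ge\eta/2$. Since $K\eta\to\infty$,
\[
|q_0-z|^2-|y-z|^2=|q_0-y|^2-2|z-y|\,(q_0-y)\cdot e\le16-K\eta/2<0.
\]
Thus $q_0$ was common. As we have not stopped, $q$ is common too.

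\emph{Damaging the neighbor.} Let $y^*=y+se$, let $u$ be the unit vector from $q$ toward $y^*$, and put
\[
U=B(y^*,\eta/8),\qquad W=B(q+\eta u/2,\ \eta/8).
\]
Then $U$ is free for $\xi\setminus\{y\}$, and $W$ is free for $\xi\setminus\{q\}$. Every point of $U$ is at distance less than 1 from every point of $W$. Let $W'$ be the part of $W$ that is free for $\xi'\setminus\{q\}$.

If $|W'|\le|W|/2$, send $q$ to $W\setminus W'$. The proposal is born in $\xi$ but not in $\xi'$. If $|W'|>|W|/2$, first send $y$ to $U$, which does not change $\xi'$, and then send $q$ to $W'$. This proposal is born in $\xi'$ but not in $\xi$. As the step is clean, the point that replaces $q$ in $\xi$ is a different one and is not born in $\xi'$. In both cases the lineage of $q$ becomes damaged.
\end{proof}

Call an integer time \emph{favorable} if $4\Lambda$ contains at least $M^{d-1}K^{-5d}$ damaged points that are both loose and exposed. The next lemma says that this is so whenever the damage has somewhere to go. It needs $d\ge2$, so that a few wedged points cannot block a whole interface.

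\begin{lemma}\label{LEM:interface}
Suppose that at some integer time the condition in (T4) holds, and $3\Lambda$ contains at least $\kappa M^d/2$ damaged points. Suppose also that for some block $\Lambda'\subseteq3\Lambda$, the cube $\frac12\Lambda'$ contains fewer than $2\kappa M^d$ damaged points. Then the time is favorable.
\end{lemma}

\begin{proof}
Call a cell \emph{occupied} if it contains a damaged point. Call a tile \emph{rich} if it contains at least $\kappa K^{4d}/(4\cdot3^d)$ damaged points, and \emph{thin} if at most half of its $K^{3d}$ cells are occupied. A tile that is not rich is thin. Let $n=M/K^4$.

The tiles of $3\Lambda$ that are not rich hold at most $\kappa M^d/4$ damaged points, so at least $c\kappa n^d$ tiles are rich. At most $4\kappa K^dn^d=2^{-d-1}n^d$ of the $2^{-d}n^d$ tiles of $\frac12\Lambda'$ fail to be thin. So either $cn^d$ tiles are both rich and thin, or $cn^d$ tiles are not rich. In the second case apply~\eqref{EQ:iso} to the rich tiles of $3\Lambda$. In both cases we obtain at least $c(n/K)^{d-1}$ pairs consisting of a rich tile $\Theta$ and a thin tile that is equal or adjacent to it.

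For such a pair, $3\Theta$ contains at least $cK^{2d}$ occupied cells and at least $K^{3d}/2$ unoccupied ones. By~\eqref{EQ:iso}, at least $cK^{2d-2}\ge cK^2$ unoccupied cells of $3\Theta$ are adjacent to occupied ones. If $z$ is the center of such a cell, a damaged point nearest to $z$ is at distance between $K/2$ and $2dK$. It is therefore exposed and lies in $4\Theta$. Each point arises from boundedly many cells, so $4\Theta$ contains $cK^2>K$ exposed points. By (T4), one of them is loose.

Each point arises from boundedly many pairs of tiles, and $c(n/K)^{d-1}\ge M^{d-1}K^{-5d}$.
\end{proof}

We return to the chains $X$ and $X'$ of Theorem~\ref{THM}. Put $I_0=\ints^d$. For $n\ge1$, let $I_n$ be the set of $i$ for which $\Lambda_i$ contains at least $\kappa M^d$ points of $X_{nT}\setminus X'_{nT}$. Distances in $\ints^d$ are in the sup norm, and a set is \emph{$J$-separated} if its points are at mutual distances at least $J$.

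\begin{lemma}\label{LEM:block}
There are random sets $G_n\subseteq\ints^d$ of \emph{good} sites such that the following holds, with $p=J^{-4d^2}$, for the sites $i$ whose cubes $2Q_i$ lie in $S$.
\begin{enumerate}
\item[(i)] If $i\in I_n\cap G_n$, then every site within distance 1 of $i$ is in $I_{n+1}$.
\item[(ii)] For each $n$ and each finite $J$-separated set $U$, $\prob(U\cap G_n=\emptyset)\le p^{\#U}$.
\end{enumerate}
Moreover, if $i\in I_n\cap G_n$, then $X_t$ and $X'_t$ differ in $3\Lambda_i$ for all $t\in[nT,(n+1)T]$.
\end{lemma}

\begin{proof}
Fix $n$, and measure time from $nT$. For $\Lambda=\Lambda_i$, start local chains $\xi$ and $\xi'$ from $X_{nT}$ and $X'_{nT}$. Let $C_1M^d$ bound the number of points of a configuration in $4\Lambda$. For $t=0,\dots,T-1$, let $\zeta_t\in[0,1]$ be the number of points of $\xi_t\cap4\Lambda$ that succeed, divided by $C_1M^d$.

Suppose $\xi$ is typical and all steps are clean. Then each lineage becomes damaged at most once, and when it does it accounts for boundedly many successes. A lineage that accounts for a success starts in $6\Lambda$ or strays. Hence $\sum_t\zeta_t\le C_0$ for a constant $C_0$.

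Let $H$ be the event that all the times $0,\dots,T-1$ are favorable and $\sum_t\zeta_t\le C_0$. At a favorable time, Lemma~\ref{LEM:convert} shows that the conditional mean of $\zeta_t$ is at least $\theta=K^{-5d-dm}/(C_1M)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
\[
\exp\sum_{s<t}\Big(\frac\theta2\,{\bf 1}(s\text{ is favorable})-\zeta_s\Big)
\]
is a supermartingale. So for every starting pair, $\prob(H)\le\exp(C_0-\theta T/2)=\exp(C_0-cK)$. Declare $i\in G_n$ if $\xi$ and $\xi'$ are typical, all steps are clean, and $H$ does not occur.

\emph{Proof of (i).} Let $i\in I_n\cap G_n$. Then $\Lambda$ starts with at least $\kappa M^d$ damaged points. For $n=0$ this follows from (T5), because independent draws from the model are almost surely disjoint. These lineages stay damaged, and by (T3) at least $\kappa M^d/2$ of them stay in $3\Lambda$. Only one of them dies in any step, so $\xi$ and $\xi'$ differ in $3\Lambda$ at all times.

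Let $\Lambda'\subseteq3\Lambda$ be a block. If $\frac12\Lambda'$ held fewer than $2\kappa M^d$ damaged points at every integer time, then all these times would be favorable by Lemma~\ref{LEM:interface}, and $H$ would occur. So at some time it holds at least $2\kappa M^d$ of them. Those that do not stray move at most $M/4$ afterward. Thus $\Lambda'$ holds at least $\kappa M^d$ damaged points at time $T$. Lemma~\ref{LEM:faithful} transfers these conclusions to $X$ and $X'$.

\emph{Proof of (ii).} Let $\psi_i(x)$ be the probability that the local chain in $Q_i$ started from $x$ is not typical. It depends only on the points of $x$ in $2Q_i$. The probability that two points of $\xi\cup\xi'$ die in a single step is at most $CV^2Th=o(p_0)$, for every starting pair. So given the history up to time $nT$, the site $i$ fails to be good with probability at most
\[
\psi_i(X_{nT})+\psi_i(X'_{nT})+p_0.
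\]
For $i\in U$ the cubes $2Q_i$ are disjoint, so these failures are conditionally independent.

The joint law of $X_{nT}$ and $X'_{nT}$ is unknown, but each has the Gibbs property. By Lemma~\ref{LEM:typical}, $\mean\prod_{i\in U'}\psi_i(X_{nT})\le p_0^{\#U'}$ for every $U'\subseteq U$, and likewise for $X'$. Expand the product of the bounds above into $3^{\#U}$ terms. Applying the Cauchy--Schwarz inequality and $\psi_i^2\le\psi_i$ to each term gives the bound $(3\sqrt{p_0})^{\#U}=p^{\#U}$.
\end{proof}

\section{Passing to large scales}
\label{SEC:scales}

The usual next step would be a comparison with oriented percolation~\cite{durrett}. That is not available, because (ii) says nothing about bad sites at different times. Instead we use a counting argument. Stopping the damage in a box of side $N$ takes on the order of $N^d$ bad sites, but the damage crosses the box in on the order of $N$ units of time. For $d\ge2$, many of the bad sites must therefore be simultaneous.

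Call random sets $(I_n,G_n)_{n\ge0}$ a \emph{$(J,p)$-system} if $I_0=\ints^d$ and (i) and (ii) hold. Given an integer $N$, let $W_i=Ni+\{0,\dots,N-1\}^d$. Let $W_i^+$ be the union of the $3^d$ boxes $W_{i'}$ with $i'$ within distance 1 of $i$. For an integer $\gamma$, define new sets as follows.
\begin{itemize}
\item $i\in I'_n$ if at least half of $W_i$ lies in $I_{\gamma Nn}$.
\item $i\in G'_n$ if fewer than $N^d/4$ pairs $(j,t)$ satisfy $j\in W_i^+$, $\gamma Nn\le t<\gamma N(n+1)$ and $j\notin G_t$.
\end{itemize}

\begin{lemma}\label{LEM:renorm}
There is an integer $\gamma=\gamma(d)\ge3$ with the following property. If $(I_n,G_n)$ is a $(J,p)$-system with
\[
s=\left\lfloor\frac{N^{d-1}}{4\gamma(2J)^d}\right\rfloor\ge1
\qquad\text{and}\qquad
p\le\big(e\gamma N(3N)^d\big)^{-2},
\]
then $(I'_n,G'_n)$ is a $(3,p^{s/2})$-system.
\end{lemma}

\begin{proof}
Let $i\in I'_n\cap G'_n$, and follow the set $I_t\cap W_i^+$ through the $\gamma N$ time steps. In each step it loses at most its bad sites, and it gains every neighbor in $W_i^+$ of its good sites. It starts with at least $N^d/2$ sites and the total loss is below $N^d/4$. So it always has at least $N^d/4$ good sites.

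While it misses at least $N^d/4$ sites of $W_i^+$, inequality~\eqref{EQ:iso} shows that the gain is at least $cN^{d-1}$ per step. If $\gamma$ is large, this cannot last for $\gamma N$ steps. So at some time it misses fewer than $N^d/4$ sites, and at the end it misses fewer than $N^d/2$. This proves (i).

Now let $U$ be 3-separated with $u\ge1$ elements, so that the boxes $W_i^+$, $i\in U$, are disjoint. Suppose no site of $U$ is in $G'_n$. Then at one of the $\gamma N$ times these boxes contain at least $uN^{d-1}/(4\gamma)$ bad sites. A greedy choice gives $su$ of them that are $J$-separated. The probability of this is at most
\[
\gamma N\binom{u(3N)^d}{su}p^{su}\le\big(e\gamma N(3N)^dp\big)^{su}\le p^{su/2}.\qedhere
\]
\end{proof}

We can now prove the results of Section~\ref{SEC:result}.

\begin{proof}[Proof of Theorem~\ref{THM}]
Take $N=C_2J^d$, with the integer $C_2=C_2(d)$ so large that $s\ge4$. Since $4d^2>2d(d+1)$, the value $p=J^{-4d^2}$ meets the condition of Lemma~\ref{LEM:renorm} once $\lambda$ is large. Fix $\lambda_0$ so that this and all the earlier estimates hold for $\lambda\ge\lambda_0$. Applying the lemma repeatedly gives a system at each \emph{level} $k\ge0$, with parameter $p_k=p^{2^k}$.

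\emph{(a)} Choose $\beta\in(\alpha,d-1)$. Choose $N_*$ so large that $s/2\ge N_*^\beta$ when $N=N_*$ and $J=3$. After a fixed number of levels, $p_k$ is small enough to apply Lemma~\ref{LEM:renorm} with $N_*$, and from then on we do so. A site at level $k$ then represents a cube of some side $\ell_k$. The ratios $\ell_{k+1}/\ell_k$ are bounded, and $p_k\le\exp(-c'\ell_k^\beta)$ with $c'>0$ depending on $\lambda$, $\beta$ and $d$.

Take the largest $k$ with $\ell_k\le L/20$, and the site at level $k$ that contains the center of $S$. The construction and the proof of Lemma~\ref{LEM:renorm} are local. For this site they involve only blocks whose cubes $2Q_i$ lie within sup distance $4\ell_k$ of the center, and hence in $S$.

Let $n=\lceil\exp(L^\alpha)\rceil$. For large $L$, the site is good at all of its first $n$ times except with probability $np_k\le\exp(-L^\alpha)$. In that case, by (i), some block contains damage at a time that is at least $n$. Since the chains stay equal once they meet, (a) follows.

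\emph{(b)} Use the factor $N$ at every level, and translate the grid so that $\Lambda^*=3\Lambda_0$. Let $n=\lfloor t/T\rfloor$. Measure time in units of $T$, so that a time step at level $k$ has length $T_k=(\gamma N)^k$. Put $t_0=n$, and for $k\ge1$ put
\[
t_k=T_k\max(0,\lfloor n/T_k\rfloor-1).
\]
Then $0\le t_k-t_{k+1}\le2T_{k+1}$. If $t_{k+1}>0$, then also $t_k-t_{k+1}\ge T_{k+1}-2T_k\ge NT_k$.

Consider the event that, for every $k$, all level $k$ sites in $W_0$ are good at all level $k$ times in $[t_{k+1},t_k]$. It fails with probability at most
\[
\sum_{k\ge0}(2\gamma N+1)N^dp_k\le\sum_{k\ge0}p_k^{1/2}\le1/2.
\]
On this event we claim that, for every $k$, the site 0 is in the level $k$ set $I$ at time $t_k$. If $t_{k+1}=0$, this holds because the site starts in $I$ and stays good. That covers all large $k$. If $t_{k+1}>0$, the claim for $k+1$ puts some level $k$ site of $W_0$ in $I$ at time $t_{k+1}$, and within $N$ steps all of $W_0$ is in $I$. So the claim follows by downward induction.

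In particular $0\in I_n\cap G_n$, and the last assertion of Lemma~\ref{LEM:block} gives (b) with $\ell=3M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:time}]
Let $t=\exp(L^\alpha)$. Start $X$ and $X'$ at time $-2t$ from draws that are independent of each other and of $D$. Except with probability $CL^de^{-t}$, all their initial points have died by time $-t$, so that both are subsets of $D_{-t}$. If also $\tau<t$, then $X_0=X'_0$. Apply Theorem~\ref{THM}(a) with a slightly larger $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:factor}]
Suppose $\Phi$ exists. Form $D'$ from $D$ by replacing the proposals that arrive before time $-t$ with an independent copy, and let $X'$ be the chain that $\Phi$ produces from $D'$. Then $X_{-t}$ and $X'_{-t}$ are independent draws from the model. Their remaining lifetimes are independent exponentials, and the two chains share all later proposals. By Theorem~\ref{THM}(b), $X_0$ and $X'_0$ differ in $\Lambda^*$ with probability at least $1/2$.

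On the other hand, list $D_0\cap\Lambda^*$ in lexicographic order, and record in a finite binary word which of these points lie in $X_0$. This word is a function of the noise. By martingale convergence, it agrees with a function of the proposals arriving after time $-t$, with probability tending to 1 as $t\to\infty$. So with probability tending to 1 it equals the corresponding word for $X'$. Also $\prob(D_0\cap\Lambda^*=D'_0\cap\Lambda^*)\to1$. This is a contradiction.
\end{proof}

\section{Conclusion}

In every dimension $d\ge2$, the birth death chain for the hard core gas forgets its starting state pathwise at low intensity and fails to do so at high intensity. The artificial phase transition thus belongs to the way the chain uses its randomness, and better detection of coalescence can only postpone it. A sampler that avoids it must change the coupling or the chain.

Several questions remain. The value of $\lambda_0$ from this proof is enormous, and we have not shown that a single critical intensity separates the two regimes. The simulations of~\cite{bck} indicate that damage already spreads well inside the liquid phase, and that the coalescence time is exponential in the volume $L^d$. The theorem gives no bound on the mixing time, and it does not cover $d=1$, where Lemmas~\ref{LEM:interface} and~\ref{LEM:renorm} both break down.

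\end{document}
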